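# A Short Proof of the Noise Threshold for On-line Learning of Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer proved that for $d\ge2$ the rectangles in $\{0,\dots,n-1\}^d$ can be learned from equivalence queries, with rectangles as hypotheses, exactly when the fraction $r$ of noisy counterexamples is below $1/(d+1)$, and that $dn/(1-r(d+1))$ counterexamples then suffice. We prove this theorem, with the same bound, by a short counting argument. All but $dn$ of the counterexamples are split into groups of at most $d+1$, and no rectangle agrees with a whole group. As a supplement we show that $O\big(\frac{d^2\log n}{(1-r(d+1))^2}\big)$ counterexamples also suffice. We also give a short analysis of Auer's fast algorithm for $r<1/(2d+1)$, with parameters that save a factor $d$.

## 1 Introduction

We work in the equivalence query model [Ang88] with the notion of noise from [Aue93]. An unknown target $T$ is taken from a known class $\mathcal T\subseteq 2^X$. In round $q$ the learner proposes a hypothesis $H_q\in\mathcal T$ and is given a point $x_q\in X$ as a counterexample (CE). The CE is *positive* if $x_q\notin H_q$, and it then asserts that $x_q\in T$. It is *negative* if $x_q\in H_q$, and it then asserts that $x_q\notin T$. A CE is *correct* if its assertion is true and *noisy* otherwise.

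**Definition 1.1 (Learning complexity)** *For a deterministic learner $\mathcal A$ with hypotheses in $\mathcal T$, let $\mathrm{LC}_{\mathcal A}(\mathcal T,r)$ be the supremum of all $Q$ such that, for some target $T\in\mathcal T$, the learner can be given $Q$ CEs of which at most $rQ$ are noisy. Set*
$$\mathrm{LC}(\mathcal T,r)=\min_{\mathcal A}\mathrm{LC}_{\mathcal A}(\mathcal T,r).$$

Only the total number of noisy CEs is restricted. They may occur anywhere in the sequence.

## 2 Rectangles

For $n\ge2$ and $d\ge1$ let $X=\{0,\dots,n-1\}^d$. The class $\mathcal R_n^d$ consists of all products of $d$ subintervals of $\{0,\dots,n-1\}$, including the empty set. Without noise it can be learned from $O(d^2\log n)$ CEs [CM92]. Our aim is a simple proof of the following characterization of the tolerable noise.

**Theorem 2.1 ([Aue93], Theorems 3.2 and 3.3)**

*(a) If $r\ge 1/(d+1)$ then $\mathrm{LC}(\mathcal R_n^d,r)=\infty$.*

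*(b) If $d\ge2$ and $0\le r<1/(d+1)$ then*
$$\mathrm{LC}(\mathcal R_n^d,r)\le\frac{dn}{1-r(d+1)}.$$

The entire proof is in Section 3. Section 4 adds two bounds that are logarithmic in $n$.

**Theorem 2.2** *If $d\ge2$ and $0\le r<1/(d+1)$ then*
$$\mathrm{LC}(\mathcal R_n^d,r)\le\frac{16d(d+1)\ln n}{(1-r(d+1))^2}.$$

**Theorem 2.3** *If $0\le r<1/(2d+1)$ then $\mathcal R_n^d$ can be learned from at most*
$$M=\frac{16d(2d+1)\ln n}{(1-r(2d+1))^2}$$
*CEs in time $O(dM\log M)$, with arithmetic at unit cost.*

The only earlier proof of Theorem 2.1(b) that we know is Auer's. His learner moves the faces of its hypothesis in unit steps, guided by a median of the positive CEs. The run is cut into two phases at the last time the median is outside the target. The phases are estimated separately, the second by a potential function over four kinds of CEs. The proof below needs no median, phases or potential function.

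The closest method is the extended closure algorithm of Auer and Cesa-Bianchi [AC98]. We take from it the idea of proposing the closure of the stored positive CEs and discarding some of them after a negative CE. For an intersection-closed class they bound the number of mistakes by $m+(b+1)K$. Here $m$ is the noise-free bound of the closure algorithm, $K$ is the number of noisy examples, and $b$ is a parameter of the class.

As we recall their rule (we have not checked it against the full text), it discards a minimal set spanning the *whole hypothesis*, and $b$ bounds the size of that set. A rectangle can need $2d$ points for this, for instance the $2d$ neighbours of an interior lattice point, so that bound reaches only $r<1/(2d+1)$. We discard just enough points to span the *negative CE*. By Carathéodory's theorem for box hulls, $d$ points suffice. This geometric fact is known (see [BGL03]), and we prove it as Proposition 3.2.

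Theorem 2.2 combines the same fact with multiplicative weights [LW94]. It is a noisy version of the argument that bounds query complexity by the strong consistency dimension, or dual Helly number [BCGS02, HLM21]. Theorem 2.3 strengthens Theorem 3.4 of [Aue93], where the number of CEs has $d^3$ in place of $d^2$. The noise-free lower bound of [Aue93] and its results on general classes are separate matters and are not treated here.

## 3 The noise threshold (Proof of Theorem 2.1)

### 3.1 Proof of part (a)

We use Auer's adversary. Let $e_1,\dots,e_d$ be the unit vectors and let $e_0=(1,\dots,1)$. If the hypothesis misses some $e_i$ with $i\ge1$, return it as a positive CE, an answer of type $i$. Otherwise the hypothesis, being a product, contains $e_0$. Return $e_0$ as a negative CE, an answer of type $0$.

For the target $\{0,1\}^d$ only answers of type $0$ are noisy. For the target $\{x\in\{0,1\}^d:x_i=0\}$ only answers of type $i$ are noisy. For every $Q$, one of the $d+1$ types occurs at most $Q/(d+1)\le rQ$ times among the first $Q$ answers. □

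### 3.2 Proof of part (b)

For $S\subseteq X$ let $\mathrm{box}(S)$ be the smallest rectangle containing $S$, so that $\mathrm{box}(\emptyset)=\emptyset$.

**Algorithm CANCEL:**

*Initialization*

- Set $S:=\emptyset$.

*Hypothesis*

- Propose $\mathrm{box}(S)$.

*Update*

- After a positive CE $x$, add $x$ to $S$.
- After a negative CE $x$, choose an inclusion-minimal $B\subseteq S$ with $x\in\mathrm{box}(B)$ and remove $B$ from $S$.

The algorithm does not use $r$. Part (b) follows by inserting $K\le rQ$ into the next lemma.

**Lemma 3.1** *Let $d\ge2$. If CANCEL receives $Q$ CEs of which $K$ are noisy, then*
$$Q\le dn+(d+1)K.$$

### 3.3 Analysis and proof of Lemma 3.1

**Proposition 3.2** *If $d\ge2$ and $B$ is inclusion-minimal with $x\in\mathrm{box}(B)$, then $|B|\le d$.*

**Proof.** Suppose $|B|>d$. By minimality, for each $p\in B$ there is a coordinate in which all of $B\setminus\{p\}$ lies strictly on one side of $x$. Two distinct points $p,p'$ get the same coordinate. Since $|B|\ge3$, the sets $B\setminus\{p\}$ and $B\setminus\{p'\}$ share a point, so they lie on the same side. Their union is $B$, which contradicts $x\in\mathrm{box}(B)$. □

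**Proof of Lemma 3.1.** For each negative CE $x$, form a *group* from $x$ and the positive CEs in the set $B$ that it removes. A point that is added again later counts as a new CE. Thus the groups are disjoint, and by Proposition 3.2 each has at most $d+1$ members.

Every group contains a noisy CE. Indeed, if its positive CEs are correct, then $B\subseteq T$, so $x\in\mathrm{box}(B)\subseteq T$ and $x$ is noisy. Hence the groups contain at most $(d+1)K$ CEs in total.

The remaining CEs are the points in the final set $S$. A point $x$ about to be added lies outside the current $\mathrm{box}(S)$. So in some coordinate $i$ it differs from every point stored at that time. Mark it with the pair $(i,x_i)$. No point stored at that time has this mark, so the marks in $S$ are always distinct. There are $dn$ possible marks, and therefore $|S|\le dn$. □

This completes the proof of Theorem 2.1.

**Remark 3.3** For $d=1$ a minimal $B$ has at most two points, and the same count gives $\mathrm{LC}(\mathcal R_n^1,r)\le n/(1-3r)$ for $r<1/3$. For $n\ge3$ this threshold is sharp, as stated without proof in [Aue93]. To see this, argue as in Section 3.1 with the positive CEs $0$ and $2$, the negative CE $1$, and the targets $\{2\}$, $\{0\}$ and $\{0,1,2\}$.

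**Remark 3.4** The count also avoids a step of [Aue93] that needs repair. The proof of Proposition 5.8 there bounds the correct negative CEs of the second phase by the noisy positive CEs of that phase. Take the target $\{(2,2)\}$ with no noise, so that the whole run is in the second phase. The first nonempty hypothesis of Auer's algorithm contains $(1,1)$, which is then a correct negative CE. Lemma 3.1 confirms that the bound he stated is true.

## 4 Logarithmic bounds (Proofs of Theorems 2.2 and 2.3)

Both proofs use one standard weighted majority estimate [LW94]. Given $k\ge2$ and $0\le r<1/k$, set
$$\alpha=\frac{1-rk}{4},\qquad\beta=1-\alpha.$$

**Lemma 4.1** *Suppose that $N$ candidates, one of which represents the target, carry positive weights that start at $1$, and that*

1. *each CE multiplies the total weight by at most $e^{-\alpha\beta/k}$;*
2. *a correct CE does not decrease the target's weight, and a noisy CE multiplies it by at least $\beta$.*

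*If at most $rQ$ of $Q$ CEs are noisy, then $Q\le 8k\ln N/(1-rk)^2$.*

**Proof.** Comparing the target's weight with the total gives $\beta^{rQ}\le Ne^{-\alpha\beta Q/k}$. Since $\ln(1/\beta)\le\alpha/\beta$, we get
$$\alpha(\beta^2-rk)\,Q\le k\beta\ln N\le k\ln N.$$
Now $\beta^2-rk\ge1-2\alpha-rk=2\alpha$, so $Q\le k\ln N/(2\alpha^2)$. □

### 4.1 Proof of Theorem 2.2

Let $k=d+1$ and take all rectangles as candidates, so that $N\le n^{2d}$. In each round let $S$ be the set of points $p$ such that the rectangles missing $p$ carry less than a fraction $1/k$ of the weight. Propose $\mathrm{box}(S)$, and multiply by $\beta$ the weight of each rectangle that disagrees with the CE. Condition 2 is immediate.

A positive CE is not in $S$, so at least a fraction $1/k$ of the weight disagrees with it. A negative CE lies in $\mathrm{box}(B)$ for some $B\subseteq S$ with $|B|\le d$, by Proposition 3.2. Every rectangle containing $B$ disagrees with this CE, and by the union bound these rectangles carry at least a fraction $1-d/k=1/k$ of the weight.

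In both cases the total is multiplied by at most $1-\alpha/k\le e^{-\alpha\beta/k}$, and Lemma 4.1 applies. □

### 4.2 Proof of Theorem 2.3

Let $k=2d+1$. For $x\in X$ and $1\le i\le d$ write $x_{d+i}=n-1-x_i$. The rectangles are then the sets
$$R(t)=\{x\in X:x_j\le t_j\text{ for }j=1,\dots,2d\},\qquad t\in\{0,\dots,n-1\}^{2d}.$$
Up to scaling of the weights, the following is Auer's algorithm LR with different parameters. The learning rate is $(1-rk)/4$ instead of $(1-rk)/k$, and the quantile is $\beta/k$ instead of $1/k$.

**Algorithm LR′:**

*Initialization*

- Set $w_j(v):=1$ for $1\le j\le2d$ and $0\le v<n$. Throughout, $W_j=\sum_v w_j(v)$.

*Hypothesis*

- For each $j$ let $h_j$ be minimal with $\sum_{v\le h_j}w_j(v)\ge\beta W_j/k$. Propose $R(h)$.

*Update*

- After a positive CE $x$, pick one $j$ with $x_j>h_j$ and multiply $w_j(v)$ by $\beta$ for all $v\le h_j$.
- After a negative CE, divide $w_j(v)$ by $\beta$ for all $j$ and all $v<h_j$.

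Take the $N=n^{2d}$ vectors $t$ as candidates. Give $t$ the weight $\beta^{\nu}\prod_j w_j(t_j)$, where $\nu$ is the number of negative CEs so far. The total weight is $\beta^\nu\prod_jW_j$.

*Condition 1.* A positive CE multiplies the total by at most $1-\alpha\beta/k\le e^{-\alpha\beta/k}$. By minimality of $h_j$, a negative CE multiplies each $W_j$ by at most $1+\frac\beta k\big(\frac1\beta-1\big)=1+\frac\alpha k$. It therefore multiplies the total by at most
$$\beta\,(1+\alpha/k)^{k-1}\le e^{-\alpha+(k-1)\alpha/k}=e^{-\alpha/k}\le e^{-\alpha\beta/k}.$$

*Condition 2.* Let $T=R(t)$. Every CE multiplies the weight of $t$ by at least $\beta$. A correct positive CE has $t_j\ge x_j>h_j$ for the chosen $j$, so it leaves this weight unchanged. A correct negative CE has $t_j<x_j\le h_j$ for some $j$, and the division of $w_j(t_j)$ by $\beta$ offsets the increase of $\nu$.

Lemma 4.1 now bounds the number of CEs by $M$.

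For the running time, note that in round $q$ each $w_j$ is a step function with at most $q$ steps. Keep the steps in a balanced search tree with subtree sums and deferred multipliers. Finding $h_j$, splitting a step and scaling a prefix then take $O(\log(q+1))$ operations each. With $2d$ trees, the total is $O(dM\log M)$. □

## 5 Conclusion

The threshold $1/(d+1)$ comes from the size of a minimal contradiction. The adversary can keep repeating $d+1$ assertions that are jointly false, although any $d$ of them are compatible. The learner can reduce each contradiction it meets to at most $d+1$ assertions and discard them.

The same geometric fact gives a number of CEs logarithmic in $n$ for every tolerable noise rate. The learner of Section 4.1 keeps one weight per rectangle, however. We obtain a running time polynomial in $d$ and $\log n$ only for $r<1/(2d+1)$.
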